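# Multi-Task Learning as a Coalitional Game: Shared Subspaces in the Core up to a Constant Number of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

When many tasks share a narrow representation, some of them may do better in a separate model. We ask whether the representation can be chosen so that no group of tasks gains by leaving with its proportional share of the neurons. In the language of cooperative games, such a representation lies in the *core*. For tasks with common inputs, linear heads and squared loss, we prove that this is possible up to an absolute constant. For every width $q$ and any number of tasks, there is a representation such that no rival of width $r$ is strictly better for more than a fraction $(r+172)/q$ of the tasks. The bound is optimal up to the constant. With an arbitrarily small tolerance in the losses, it holds at every second-order stationary point of an explicit objective and can be attained in polynomial time. The proof uses the solution of the Kadison–Singer problem. No bargaining solution defined on the payoff set has such a guarantee: each can leave one of two tasks worse off than it would be with two private neurons.

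## 1 Introduction

Multi-task learning (MTL) lets many predictors use one learned representation. This saves memory and computation, but the tasks must then compete for capacity. A joint model is often worse than separate ones, and practitioners respond by searching over ways to split the tasks into groups (Standley et al., 2020).

Navon et al. (2022) proposed treating this competition as a cooperative game. Their method, Nash-MTL, selects each update by the Nash bargaining solution, and under their assumptions it reaches Pareto stationarity. This leaves open the concern that motivated the method. A Pareto stationary model, or even a Pareto optimal one, can serve a group of tasks worse than a much smaller model trained for that group.

Cooperative game theory has a name for what is missing. An outcome is in the *core* if no coalition can make all of its members better off using only its own resources. In MTL, a natural resource is the width of the shared representation. A single outcome must then withstand exponentially many coalitions, each free to learn new features. The classical existence theorems do not apply, because the attainable payoffs form a non-convex set (Hu et al., 2023).

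We show that, for linear heads and squared loss on common inputs, this non-convexity costs only a bounded number of neurons. Our results are as follows.

- There is always a representation of width $q$ that a coalition with a fraction $p$ of the tasks cannot beat with fewer than $pq-172$ neurons. The constant does not depend on the width, the data, the number of tasks or the number of outputs. A second representation gives the bound $p(q-\sqrt{3q})$, which is stronger for small coalitions.
- After an arbitrarily small regularization, these guarantees hold at *every* second-order stationary point of an explicit objective. Its gradient flow reaches such a point from almost every initialization. A second-order variant attains the guarantees, up to a prescribed tolerance, in polynomial time.
- No bargaining solution on the payoff set comes close. Already for two tasks, Pareto optimality and symmetry can force a task entitled to $q/2$ neurons to accept what it could get from one.

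## 2 Background

### 2.1 Shared Representations

There are $K$ regression tasks on the same training inputs, each with any number of outputs. A backbone produces features. A shared linear layer reduces them to $q$ neurons, and each task applies its own linear head.

Identify the column space of the backbone's feature matrix isometrically with $\mathbb R^n$, and let $Y_k$ be the label matrix of task $k$ projected onto this space. A representation of width $q\le n$ is a $q$-dimensional subspace. We describe it by an orthonormal basis $W\in\mathbb R^{n\times q}$ or by the projection $P=WW^\top$. The optimal head is $W^\top Y_k$. Compared with predicting zero, it reduces the squared training loss by

$$u_k(P)=\operatorname{tr}(A_kP),\qquad A_k=Y_kY_k^\top\succeq0 .$$

We call $u_k$ the utility of task $k$. If the feature matrix has full row rank, every function on the training set lies in its column space. The competing representations below then include those computed by any network whatsoever.

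### 2.2 The Core

Task $k$ has a share $p_k>0$, with $\sum_kp_k=1$. The default is $p_k=1/K$. A coalition is a nonempty set $S$ of tasks, and its share is $p(S)=\sum_{k\in S}p_k$.

We allow a departing coalition to randomize, which strengthens our guarantees and gives meaning to fractional widths.

**Definition 2.1.** A *deviation of width $r$* is a random orthogonal projection $Q$ with $\mathbb E\operatorname{rank}Q=r$. It *matches* $P$ for $S$ if $\mathbb E\,u_k(Q)\ge u_k(P)$ for all $k\in S$. It *beats* $P$ for $S$ if all these inequalities are strict.

**Definition 2.2.** A representation $P$ of width $q$ is *in the core up to $c$ neurons* if every deviation that beats $P$ for a coalition $S$ has width at least $p(S)q-c$.

Thus the tasks that strictly prefer any given rival of width $r$ have total share at most $(r+c)/q$. For deterministic rivals this statement is ordinal. It therefore extends to all tasks whose loss is a non-increasing function of $u_k$.

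## 3 Method

We give every task a budget and charge it for the directions it uses. Since a direction can be included only once, no direction may collect more than the price of one neuron. Tasks that share a popular direction then have money left for other directions.

### 3.1 Core Multi-Task Learning

Fix a *reserve* $\Lambda\in(2,q)$. Put $T=q-\Lambda$ and give task $k$ the budget $t_k=p_kT$. A direction of weighted value $\mu>0$ collects the payment $\pi(\mu)\in(0,1)$ defined by

$$\mu=\pi+\frac{\pi}{q(1-\pi)}. \tag{1}$$

The function $\pi$ is analytic and increasing, tends to $1$ at infinity, and satisfies $\pi(\mu)<\min(\mu,1)$. Let $f(\mu)=\int_0^\mu \pi(s)s^{-1}\,ds$. Our method, Core-MTL, maximizes

$$\Phi(P)=\min_{h\in\mathbb R^K}F(W,h),\qquad F(W,h)=\operatorname{tr}f\Big(\sum_k e^{h_k}W^\top A_kW\Big)-\sum_kt_kh_k .$$

The value does not depend on the choice of basis $W$. Write $g_k=-2(I-P)A_kW$ for the gradient of the $k$-th loss on the manifold of $q$-dimensional subspaces.

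**Claim 3.1.** *Suppose every $A_k$ is positive definite. The minimizer $h$ is unique and analytic in $P$. The weights $\alpha_k=e^{h_k}$ are the unique positive solution of*

$$\operatorname{tr}\big(f'(C)\,W^\top A_kW\big)=t_k/\alpha_k,\qquad C=\sum_k\alpha_kW^\top A_kW, \tag{2}$$

*and $\nabla\Phi=-\big(\sum_k\alpha_kg_k\big)f'(C)$.*

*Proof.* Fix any $h$ and let $M=\sum_k\alpha_kA_k$. Choose the columns $x_1,\dots,x_q$ of $W$ so that $C=\operatorname{diag}(\mu_1,\dots,\mu_q)$. Define

$$B=\big[(\alpha_1A_1)^{1/2},\dots,(\alpha_KA_K)^{1/2}\big],\qquad v_i=B^\top x_i/\sqrt{\mu_i},\qquad R=\sum_{i\le q}\pi_iv_iv_i^\top,$$

where $\pi_i=\pi(\mu_i)$. Since $BB^\top=M$, the vectors $v_i\in\mathbb R^{Kn}$ are orthonormal.

For $\eta\in\mathbb R^K$, let $D$ be the diagonal matrix equal to $\eta_k$ on the $k$-th block. Moving from $h$ to $h+s\eta$ replaces $C$ by $W^\top Be^{sD}B^\top W$. The Daleckii–Krein formula for derivatives of matrix functions (Bhatia, 1997) gives

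$$F_{hh}[\eta,\eta]=\sum_{i\le q}\pi_i\|Dv_i\|^2+\sum_{i,l\le q}\mu_i\mu_l\,f'[\mu_i,\mu_l]\,(v_i^\top Dv_l)^2,$$

where $f'[\cdot,\cdot]$ is the divided difference of $f'$.

Put $\gamma=1/f'$. By (1), $\gamma(\mu)-\mu=1-\pi(\mu)+1/q$, which is decreasing. Hence $\mu_i\mu_lf'[\mu_i,\mu_l]=-\pi_i\pi_l\,\gamma[\mu_i,\mu_l]\ge-\pi_i\pi_l$. It follows that

$$F_{hh}[\eta,\eta]\ \ge\ \operatorname{tr}(RD^2)-\operatorname{tr}(RDRD)=\operatorname{tr}\big((R-R^2)D^2\big)+\tfrac12\|RD-DR\|_F^2 . \tag{3}$$

The first term on the right is

$$\sum_k\eta_k^2\sum_{i\le q}(1-\pi_i)f'(\mu_i)\,\alpha_kx_i^\top A_kx_i, \tag{4}$$

so $F$ is strictly convex in $h$.

To see that it is coercive, let $H=\max_kh_k$. If $H\le0$, then $F\ge\sum_kt_k|h_k|$. If $H\ge0$, fix $T'\in(T,q)$. Positive definiteness and $\pi(\mu)\to1$ give $\operatorname{tr}f(C)\ge T'H-O(1)$, and therefore

$$F\ge(T'-T)H+\sum_kt_k(H-h_k)-O(1).$$

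Equation (2) is $F_h=0$. The implicit function theorem gives analyticity, and differentiating $F$ at the minimizer gives $\nabla\Phi$. ∎

Equation (2) plays the role of the equation $G^\top G\alpha=1/\alpha$ in Nash-MTL. Rescaling a loss rescales its weight inversely and leaves the update unchanged.

Without the cap on payments, that is, with $\pi(\mu)=\mu$, we would get $\alpha_k=t_k/u_k$. Then $\Phi$ would be the logarithm of the Nash product, up to a constant. Section 6 shows that the cap is essential.

> **Algorithm 1: Core-MTL**
>
> **Input:** orthonormal $W$, shares $p_k$, reserve $\Lambda$, step size $\beta$.
>
> Repeat:
> 1. Fit the heads and form the matrices $W^\top A_kW$.
> 2. Solve (2) for $\alpha$.
> 3. Set $W\leftarrow W-\beta\big(\sum_k\alpha_kg_k\big)f'(C)$ and orthonormalize.

### 3.2 Regularization and Cost

For singular $A_k$ we use $A_k+\rho I$ with a small $\rho>0$. This adds $\rho q$ to the utility of every representation of width $q$ and does not change $g_k$.

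The matrix $W^\top A_kW$ is the $q\times q$ Gram matrix of the $k$-th head. The weights can therefore be found from the heads alone, after which each update needs only one weighted gradient.

## 4 Related Work

Gradient-based MTL methods include MGDA (Sener & Koltun, 2018), Nash-MTL (Navon et al., 2022) and DiBS-MTL (Murthy et al., 2025). Hu et al. (2026) give a unified analysis of gradient aggregation. In non-convex problems, the guarantees for these methods concern Pareto stationarity. Hu et al. (2023) study the model of Section 2.1 and show that scalarization can miss parts of its Pareto front.

The same utilities appear in fair PCA (Samadi et al., 2018). Zalcberg & Wiesel (2020) prove that its max-min objective has a benign landscape for orthogonal targets. Tantipongpipat et al. (2019) show that any lottery over subspaces can be matched by a single subspace with about $\sqrt{2K}$ extra dimensions. No rounding that preserves every utility can have a cost independent of the instance. If the targets form a fine net of the sphere, a random line gives every task utility $1/n$, while every proper subspace leaves some task with almost nothing.

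For divisible public goods, Foley (1970) showed that Lindahl equilibria lie in the core. Fain et al. (2016) related them to the Nash product. Kroer & Peters (2026) compute them when goods have funding caps, a setting in which the Nash product fails. Their model with unit caps corresponds to diagonal $A_k$, where the payoff set is convex. Our capped payments and pricing argument are matrix versions of ideas from this line of work.

For indivisible goods and general monotone preferences, the core can be approximated within a constant *factor* in the budget: $32$ by Jiang et al. (2020) and $6.24$ by Song & Nguyen (2026). Treating neurons as such goods would give up a constant fraction of the width. To our knowledge, no additive constant was known for subspaces. Chaudhury et al. (2022) study a core in federated learning, but they scale a coalition's utilities by its size, rather than its resources. Our impossibility result is in the spirit of the limits of welfarist voting rules found by Peters & Skowron (2020).

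On the technical side, replacing $f$ by $\log$ turns (2) into the radial isotropy equation of Barthe (1998) and Forster (2002). Averaging second-order conditions over many rotations is familiar from low-rank semidefinite programming (Mei et al., 2017). The difficulty here is that our weights respond to each rotation. We control this response with the partition theorem of Marcus et al. (2015).

## 5 Analysis

Call $P$ *second-order stationary* if $\nabla\Phi(P)=0$ and the Hessian of $\Phi$ at $P$ is negative semidefinite. Every local maximum has this property.

**Assumption 5.1.** The matrices $A_k$ are positive definite, and $2<\Lambda<q<n$.

**Theorem 5.2.** *Under Assumption 5.1, let $P$ be second-order stationary, and set*

$$\kappa=\frac{(q-\Lambda)(\Lambda+1)}{q(\Lambda-2)} .$$

*If a deviation of width $r$ matches $P$ for a coalition $S$, then*

$$r\ge p(S)(q-\Lambda)-130\kappa\qquad\text{and}\qquad r\ge \frac{p(S)(q-\Lambda)}{\max(1,\kappa)} .$$

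*From almost every initial subspace, the ascending gradient flow of $\Phi$ converges to such a point.*

*Proof sketch.* Stationarity makes $P$ a sum of $q$ eigendirections of $M=\sum_k\alpha_kA_k$. If these were the top $q$, a pricing argument would give $r\ge p(S)T$. They need not be, so we rotate each included direction toward each excluded one.

The gain from a rotation is offset by the response of the weights, which the two terms of (3) limit. The first term shows that every excluded eigenvalue is at most $\kappa$. The second shows that the total offset over $m^2$ pairs of directions is only $O(m)$. Together they show that the included eigenvalues fall short of the top $q$ by at most $130\kappa$ in total. This shortfall bounds the error in the pricing argument. ∎

Choosing the reserve and removing the regularization gives the main result.

**Theorem 5.3.** *Let $A_1,\dots,A_K\succeq0$, the shares $p_k$ and the width $q\le n$ be arbitrary.*

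1. *Some representation of width $q$ is in the core up to $172$ neurons.*
2. *For some representation of width $q$, every deviation that beats it for a coalition $S$ has width at least $p(S)(q-\sqrt{3q})$.*
3. *Normalize $\operatorname{tr}A_k\le1$ and let $\delta\in(0,1)$. For either bound, one can compute a representation that satisfies it against all deviations raising each member's utility by at least $\delta$. The number of arithmetic operations is polynomial in $n$, $1/\min_kp_k$ and $1/\delta$.*

Complete proofs are in Appendix A.

## 6 Examples and Lower Bounds

We use the Schur–Horn theorem (Horn, 1954): the diagonals of rank-$q$ orthogonal projections are exactly the vectors in $[0,1]^n$ with sum $q$.

### 6.1 Bargaining Solutions

A bargaining solution selects a point of the payoff set $U=\{(u_k(P))_k:\operatorname{rank}P=q\}$. It uses only $U$ and the disagreement point, which here is $0$.

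**Proposition 6.1.** *For every $q\ge2$ and every bargaining solution, there is a two-task instance on which one task strictly prefers a private representation of width $2$ to the selected outcome.*

*Proof.* Let $n=3q$, and split the coordinates into three blocks of size $q$. Let $A_1$ be the identity on the first block. Let $A_2$ be $\operatorname{diag}\big(q-1,\frac1{q-1},\dots,\frac1{q-1}\big)$ on the second. Both are zero elsewhere.

By Schur–Horn, $U$ is the quadrilateral with vertices

$$(0,0),\quad(q,0),\quad(q-1,q-1),\quad(0,q).$$

This set is symmetric, so exchanging $A_1$ and $A_2$ changes neither $U$ nor the selected point. One coordinate of that point is at most $q-1$. Take the instance in which this coordinate belongs to the task with matrix $A_2$. Two private neurons give it $q-1+\frac1{q-1}$. ∎

Pareto optimality and symmetry force the point $(q-1,q-1)$. It admits no common descent direction, so Nash-MTL cannot improve on it either.

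Using stand-alone utilities as the disagreement point does not repair the Nash solution. Replace each of the two tasks by $K/2$ copies. As $K$ grows, each copy's stand-alone utility tends to zero. For $q\ge3$, the Nash solution is then the same corner, and half of the tasks prefer a representation of width $2$.

### 6.2 Tightness

**Proposition 6.2.** *Take equal shares and any $q\ge1$.*

1. *For every $K$ there is an instance in which, for every $P$ and $1\le j<K$, some $j$ tasks beat $P$ with a deterministic representation of width $\lfloor jq/K\rfloor+1$.*
2. *There is an instance in which no representation is in the core up to $c$ neurons for any $c<1/21$.*

*Proof.* (1) Let the $A_k$ project onto $K$ disjoint blocks of $q$ coordinates, with $n=Kq$. The utilities sum to $q$, so the $j$ smallest sum to at most $jq/K$. By Schur–Horn, a projection of rank $\lfloor jq/K\rfloor+1$ can increase each of them.

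(2) Let $n=q+1$ and $K=3q$. The targets are three copies of each of $e_1,\dots,e_{q-1}$, together with three unit vectors on equally spaced lines in the remaining plane. Write $P=I-\nu\nu^\top$ and $b=\sum_{i<q}\nu_i^2$.

Suppose $b\ge1/21$. The tasks $e_i$ with $\nu_i\ne0$ beat $P$ by including each such $e_i$ with probability slightly above $1-\nu_i^2$. This uses almost $b$ fewer neurons than their share.

Otherwise, one planar task has utility at most $1-\frac34(1-b)<\frac27$. It beats $P$ with width $2/7$, while its share is $1/3=2/7+1/21$ neurons. ∎

## 7 Conclusion

For regression tasks with common inputs and linear heads, one shared representation can protect every coalition at once, up to a constant number of neurons. It can be found by local optimization, although no rule that looks only at attainable payoffs finds it.

The results concern training loss, and they measure capacity by the width of the shared layer. We have not evaluated the method empirically. The best constant lies between $1/21$ and $172$. We do not know whether it is zero when coalitions cannot randomize.

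## A Proofs

We use the following result.

**Partition theorem** (Marcus et al., 2015, Corollary 1.5). *Suppose finitely many vectors satisfy $\sum_a\xi_a\xi_a^\top=I$ and $\|\xi_a\|^2\le\varepsilon$. For every positive integer $s$, they can be partitioned into $s$ classes such that each class $\mathcal A$ satisfies $\big\|\sum_{a\in\mathcal A}\xi_a\xi_a^\top\big\|\le(s^{-1/2}+\varepsilon^{1/2})^2$.*

In the next lemma, Cauchy–Schwarz alone gives the bound $m^2$. The improvement to $O(m)$ is what makes our constant independent of the width.

**Lemma A.1.** *Let $\xi_a,\zeta_a\in\mathbb R^m$, for $a=1,\dots,N$, satisfy $\sum_a\xi_a\xi_a^\top=\sum_a\zeta_a\zeta_a^\top=I$. For any matrices $y_1,\dots,y_N\in\mathbb R^{m\times m}$,*

$$\sum_{a,b:\ y_a\ne y_b}\frac{\big(\xi_a^\top(y_b-y_a)\zeta_b\big)^2}{\|y_b-y_a\|_F^2}\le32m .$$

*Proof.* Fix a positive integer $s$. Replace each nonzero $\xi_a$ by $n_a=\lceil s\|\xi_a\|^2\rceil$ copies of $\xi_a/\sqrt{n_a}$, each labelled by $y_a$. Do the same for the $\zeta_b$. This preserves the hypotheses and the sum, which now runs over pairs of copies.

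Each family has at most $sm+N$ vectors, all of squared norm at most $1/s$. By the partition theorem, each family splits into $s$ classes whose sums of outer products have norm at most $4/s$.

Take a class $\mathcal A$ from the first family and a class $\mathcal B$ from the second. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times m}$ onto the span of their labels. Its rank is at most $|\mathcal A|+|\mathcal B|$, and its range contains all the relevant differences $y_b-y_a$. This pair of classes therefore contributes at most

$$\sum_{\xi\in\mathcal A,\,\zeta\in\mathcal B}\|\Pi(\xi\zeta^\top)\|_F^2=\operatorname{tr}\Big[\Pi\Big(\sum_{\mathcal A}\xi\xi^\top\otimes\sum_{\mathcal B}\zeta\zeta^\top\Big)\Big]\le\frac{16}{s^2}\big(|\mathcal A|+|\mathcal B|\big).$$

Summing over the $s^2$ pairs of classes gives at most $32(sm+N)/s$. Let $s\to\infty$. ∎

From now on, Assumption 5.1 holds and $P$ is stationary. Let $\alpha$ solve (2), and keep the notation of Claim 3.1. Since $f'(C)$ is invertible, stationarity means $(I-P)MW=0$. We can therefore extend $x_1,\dots,x_q$ to an orthonormal eigenbasis $x_1,\dots,x_n$ of $M$, with eigenvalues $\mu_1,\dots,\mu_n$.

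The index $i$ always satisfies $i\le q$, and the index $j$ always satisfies $j>q$. Put $v_j=B^\top x_j/\sqrt{\mu_j}$. All $n$ vectors $v_1,\dots,v_n$ are orthonormal, so $Rv_j=0$. Multiplying (2) by $\alpha_k$ and summing gives

$$\sum_i\pi_i=T,\qquad\sum_i(1-\pi_i)=\Lambda. \tag{5}$$

**Lemma A.2.** *Suppose $P$ is second-order stationary. Then $\mu_j\le\kappa$ for every $j>q$. Moreover, if $\theta$ is the $q$-th largest eigenvalue of $M$, then*

$$\sum_i(\theta-\mu_i)_++\sum_j(\mu_j-\theta)_+\le130\kappa. \tag{6}$$

*Proof.* **Step 1: one rotation.** Replace the column $x_i$ of $W$ by $x_i\cos s+x_j\sin s$. With $h$ fixed, the only change in $C$ is that $\mu_i$ becomes $\mu_i+(\mu_j-\mu_i)\sin^2s$. In particular, $C$ has zero derivative at $s=0$, and there

$$F_{ss}=2f'(\mu_i)(\mu_j-\mu_i),\qquad F_{sh}[\eta]=2f'(\mu_i)\sqrt{\mu_i\mu_j}\;v_i^\top Dv_j .$$

Let $h(s)$ be the minimizer along this curve. Since $F_h=0$ at the minimizer, second-order stationarity gives

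$$0\ge\Phi''(0)=F_{ss}+2F_{sh}[h'(0)]+F_{hh}[h'(0),h'(0)].$$

Write $h'(0)=-2\sqrt{\mu_j/\mu_i}\,\eta$, multiply by $\mu_i/(2\mu_j)$, and apply (3). We obtain a diagonal matrix $D=D^{ij}$ such that

$$\pi_i\Big(1-\frac{\mu_i}{\mu_j}\Big)\le4\pi_i\,v_i^\top Dv_j-2\operatorname{tr}\big((R-R^2)D^2\big)-\|RD-DR\|_F^2. \tag{7}$$

Both subtracted terms are nonnegative. We use them one at a time.

**Step 2: the diagonal term.** Let $\sigma_a=(R-R^2)_{aa}=\sum_i\pi_i(1-\pi_i)v_i(a)^2$. Drop the last term of (7) and maximize over each diagonal entry of $D$. Coordinates with $\sigma_a=0$ have $v_i(a)=0$ and contribute nothing. This gives

$$1-\frac{\mu_i}{\mu_j}\le2\pi_i\sum_{a:\,\sigma_a>0}\frac{v_i(a)^2v_j(a)^2}{\sigma_a}.$$

The right side is nonnegative, so we may take the positive part on the left. Multiplying by $1-\pi_i$ and summing over $i$ yields

$$\sum_i(1-\pi_i)\Big(1-\frac{\mu_i}{\mu_j}\Big)_+\le2\|v_j\|^2=2. \tag{8}$$

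Using (5), (1) and $\sum_i\pi_i^2\ge T^2/q$, we deduce

$$(\Lambda-2)\mu_j\le\sum_i(1-\pi_i)\mu_i=\sum_i\pi_i(1-\pi_i)+\frac Tq\le\frac{T(\Lambda+1)}q .$$

Thus $\mu_j\le\kappa$.

**Step 3: the commutator term.** Choose a set of $q$ indices carrying the $q$ largest eigenvalues. Let $\mathcal I$ consist of the indices $i\le q$ outside this set, and let $\mathcal J$ consist of the indices $j>q$ inside it. Then $|\mathcal I|=|\mathcal J|=m$ for some $m$, and the left side of (6) equals

$$\Gamma=\sum_{j\in\mathcal J}\mu_j-\sum_{i\in\mathcal I}\mu_i .$$

We may assume $m\ge1$. Define

$$\xi_a=(v_i(a))_{i\in\mathcal I},\qquad\zeta_a=(v_j(a))_{j\in\mathcal J},\qquad y_a=(D^{ij}_{aa})_{i\in\mathcal I,\,j\in\mathcal J}.$$

By orthonormality, these satisfy the hypotheses of Lemma A.1.

Since $Rv_i=\pi_iv_i$ and $Rv_j=0$, we have $\pi_iv_i^\top Dv_j=v_i^\top(RD-DR)v_j$. Also, $(RD-DR)_{ab}=R_{ab}(D_{bb}-D_{aa})$. Drop the trace term of (7) and sum over $\mathcal I\times\mathcal J$:

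$$\sum_{\mathcal I\times\mathcal J}\pi_i\Big(1-\frac{\mu_i}{\mu_j}\Big)\le\sum_{a,b}\Big[4R_{ab}\,\xi_a^\top(y_b-y_a)\zeta_b-R_{ab}^2\|y_b-y_a\|_F^2\Big]\le128m .$$

The last inequality follows by maximizing each summand over $R_{ab}$ and applying Lemma A.1.

Adding (8) for each $j\in\mathcal J$ gives $\sum_{\mathcal I\times\mathcal J}(1-\mu_i/\mu_j)\le130m$. On $\mathcal I\times\mathcal J$ we have $\mu_i\le\mu_j\le\kappa$. Hence

$$m\Gamma=\sum_{\mathcal I\times\mathcal J}(\mu_j-\mu_i)\le130m\kappa. \qquad∎$$

**Lemma A.3.** *Let $P$ be stationary, and suppose a deviation of width $r$ matches $P$ for $S$. There are $c_1,\dots,c_n\in[0,1]$ with $p(S)T=\sum_ic_i\pi_i$ such that, for every $\lambda>0$,*

$$r\ge\sum_ic_i\min\Big(\frac{\mu_i}\lambda,1\Big)-\sum_jc_j\Big(\frac{\mu_j}\lambda-1\Big)_+ . \tag{9}$$

*Proof.* Let $M_S=\sum_{k\in S}\alpha_kA_k\preceq M$, and put $c_l=x_l^\top M_Sx_l/\mu_l\in[0,1]$. Multiplying (2) by $\alpha_k$ and summing over $S$ gives $p(S)T=\sum_ic_i\pi_i$.

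Let $Z=(I-\lambda M^{-1})_+$, so that $Z\succeq0$ and $I-Z\preceq\lambda M^{-1}$. For an orthogonal projection $Q$, consider

$$E=M_S^{1/2}(Q-Z)M_S^{1/2}.$$

Since $E\preceq M_S^{1/2}QM_S^{1/2}$, it has at most $\operatorname{rank}Q$ positive eigenvalues. Moreover, $E\preceq\lambda M_S^{1/2}M^{-1}M_S^{1/2}\preceq\lambda I$. Therefore

$$\operatorname{tr}\big(M_S(Q-Z)\big)\le\lambda\operatorname{rank}Q .$$

Take expectations. Matching implies $\mathbb E\operatorname{tr}(M_SQ)\ge\operatorname{tr}(M_SP)$, so $\operatorname{tr}(M_S(P-Z))\le\lambda r$. The matrix $P-Z$ is diagonal in the basis $(x_l)$, and expanding the trace gives (9). ∎

**Proof of Theorem 5.2.** First take $\lambda=\max(1,\kappa)$ in (9). The second sum vanishes by Lemma A.2, and $\min(\mu_i/\lambda,1)\ge\pi_i/\lambda$. Thus $r\ge p(S)T/\max(1,\kappa)$.

Next take $\lambda=\max(1,\theta)$. Since $0\le c_l\le1$ and $\pi_i<1$, inequality (9) gives

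$$p(S)T-r\le\sum_i\Big(\pi_i-\frac{\mu_i}\lambda\Big)_++\sum_j\Big(\frac{\mu_j}\lambda-1\Big)_+ .$$

If $\lambda=1$, the first sum is zero because $\pi_i<\mu_i$. If $\lambda=\theta>1$, its $i$-th term is at most $(\theta-\mu_i)_+$. In both cases, the $j$-th term of the second sum is at most $(\mu_j-\theta)_+$. By (6), $p(S)T-r\le130\kappa$.

Finally, $\Phi$ is analytic on a compact analytic manifold, so every gradient trajectory converges to a critical point (Łojasiewicz, 1984). The time-one map of the flow is a diffeomorphism. At a critical point that is not second-order stationary, its derivative has an eigenvalue greater than one. For a $C^1$ map with everywhere invertible derivative, the initial points converging to such fixed points form a null set (Lee et al., 2019). ∎

**Proof of Theorem 5.3, parts 1 and 2.** If $q=n$, take $P=I$. The first bound is trivial for $q\le22$, and the second for $q\le3$. In the remaining cases, choose the reserve as follows.

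- For part 1, take $\Lambda=22$. Then $\kappa<23/20$ and $\Lambda+130\kappa<171.5$.
- For part 2, take $\Lambda=\sqrt{3q}$. Then $\kappa=1-\frac{\Lambda}{q(\Lambda-2)}<1-\frac1q$.

Let $P_\rho$ maximize $\Phi$ for the matrices $A_k+\rho I$, and let $P$ be the limit of $P_\rho$ along a sequence $\rho\to0$. Suppose a deviation beats $P$ for $S$. These are finitely many strict inequalities. For all small $\rho$ in the sequence, the deviation therefore matches $P_\rho$ in the regularized instance. Theorem 5.2 gives the stated bound on its width. ∎

**Proof of Theorem 5.3, part 3.** Discard the same trivial cases and use the same reserves, so that $T\ge1/2$ and $\Lambda\ge3$. Set $\rho=\delta/q$. Call a quantity *tame* if it is bounded by a fixed polynomial in $n$, $1/\min_kp_k$ and $1/\delta$. In particular, $K$ is tame.

**Step 1: derivative bounds.** Consider all instances with $\frac\rho2I\preceq A_k\preceq3I$. Identity (5) holds at every $P$, so some $\pi_i\le T/q$. By (1), the corresponding $\mu_i$ is at most $2$. Together with (2) and $f'<1$, this places the weights in the box

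$$\frac{t_k}{3q}\le\alpha_k\le\frac4\rho .$$

Throughout this box, the eigenvalues of $C$ and their reciprocals are tame. Equation (1) gives $1-\pi(\mu)\ge1/(1+q\mu)$ and $f'(\mu)\ge1/(\mu+2)$. By (3) and (4), $\|F_{hh}^{-1}\|$ is tame.

Solving (1) gives

$$f'(\mu)=\frac{2}{1+\mu+1/q+\sqrt{(1+\mu+1/q)^2-4\mu}},$$

and the radicand is at least $2/q$ for $\mu\ge0$. Hence $f$ has a tamely bounded holomorphic extension to a neighbourhood of the spectral interval whose radius has tame reciprocal. Cauchy's formula now bounds the derivatives of $F$ of any fixed order.

By implicit differentiation, the derivatives of $\Phi$ up to order three, in $P$ and in the $A_k$, are bounded by a tame $L\ge1$. Projected gradient descent on the box, in the variable $h$, finds the weights to any inverse-polynomial accuracy in polynomial time. The same is therefore true of the gradient and Hessian of $\Phi$.

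**Step 2: local search.** Work with the matrices $A_k+\rho I$, and fix $\tau\in(0,1)$. If the gradient has norm above $\tau$, take a geodesic step of length $\tau/L$ along it. Otherwise, if the Hessian has an eigenvalue above $\tau$, take such a step along its eigenvector, signed so that the first-order change is nonnegative.

By Taylor's theorem, either step increases $\Phi$ by at least $\tau^3/(3L^2)$. Sufficiently accurate approximate derivatives retain half of this increase. The range of $\Phi$ is tame. So, whenever $1/\tau$ is tame, polynomially many steps produce a point $P$ whose gradient norm and largest Hessian eigenvalue are at most $2\tau$.

**Step 3: restoring stationarity.** Let $E=(I-P)MP$, and define

$$A_k'=A_k+\rho I-\frac{E+E^\top}{\sum_l\alpha_l}.$$

By the gradient formula, $\|E\|/\tau$ is tame. For small enough $\tau$, we thus have $\frac\rho2I\preceq A_k'\preceq3I$.

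This perturbation leaves the matrices $W^\top(A_k+\rho I)W$ unchanged, and hence also the weights. It makes $M$ commute with $P$. So $P$ is exactly stationary for the instance $A'$, and by Step 1 its Hessian is at most a tame multiple of $\tau$.

Consequently, (7) holds for $A'$ with an additive error that is a tame multiple of $\tau$. The rest of the proof of Lemma A.2 sums at most $q^2$ of these inequalities with tame coefficients. Both of its conclusions therefore hold with errors of the same kind. Lemma A.3 holds exactly.

The two choices of $\Lambda$ left margins of $1/2$ and $1/q$, respectively. An inverse-polynomial $\tau$ makes the errors smaller than these margins. The desired bound then holds for every deviation that matches $P$ in the instance $A'$.

Finally, $A_k'\succeq A_k$ and $\operatorname{tr}(A_k'P)=u_k(P)+\delta$. Any deviation that raises each member's original utility by at least $\delta$ thus matches $P$ in the instance $A'$. ∎
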